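# What Accelerated Proximal Methods Minimize under Persistent Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an accelerated proximal method (APM) keeps its noiseless step sizes but receives noisy gradients, the known error bounds do not vanish, and they do not say where the iterates go. This work identifies the limit. For an objective $f+h$ and i.i.d. additive noise $\eta$, APM minimizes $f+\tilde h$, where $\tilde h$ is the conjugate of $s\mapsto\mathbb E\,h^*(s-\eta)$, whenever that problem is proper and has a solution. For a norm regularizer, the noise amplitude is subtracted from the regularization parameter, and convergence has a sharp threshold. Under Gaussian noise of any variance, the mean iterate for a full-rank lasso converges to the ordinary least-squares solution. The dual-averaging counterpart of APM, for which the same nonvanishing bound was known, behaves differently. On bounded domains it converges to the true optimal value, and its worst-case rate is $\Theta(k^{-1/3})$.

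**Keywords:** Convex Composite Minimization, Acceleration, Noisy Gradients, Implicit Regularization, Dual Averaging

## 1. Introduction

Many learning problems have the form
$$\min_{x\in\mathbb R^n}P(x):=f(x)+h(x),\tag{1}$$
where $f$ is convex and $L$-smooth and $h$ is a convex regularizer, possibly including a constraint. Accelerated methods solve (1) at the rate $O(1/k^2)$ from exact gradients. With noisy gradients, the optimal rate $O(1/\sqrt k)$ is obtained by shrinking the step sizes (Lan, 2012).

Less is known when the step sizes are left unchanged. Cohen et al. (2018) studied this for the dual-averaging method AGD+. Zhou and Pan (2022) studied it for APM, which uses only the latest gradient in each proximal step. For noise of variance $\sigma^2$ and a domain of diameter $D\le\infty$, both analyses give
$$\mathbb E P(y_k)-P^\star=O\Big(\frac{L\|x_0-x^\star\|^2}{k^2}+\min\Big\{\frac{k\sigma^2}{L},\ \sigma D\Big\}\Big).\tag{2}$$
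Zhou and Pan (2022, Proposition 3) further argue that a stronger regularizer makes APM more robust, because a penalty is equivalent to a constraint and so plays the role of a small $D$.

The noise term in (2) could describe fluctuation around the solution, a systematic displacement, or slack in the analysis. We therefore ask: *what do these methods converge to, and what becomes of the regularizer?* Our contributions are as follows.

- **The limit of APM.** We show that APM minimizes $f+\tilde h$, where $\tilde h=(\mathbb E\,h^*(\cdot-\eta))^*$ (Theorem 1). This objective is the same for every accelerated step-size schedule that we consider. Under Gaussian noise, only quadratic regularizers survive the transformation (Proposition 1).
- **Noise removes regularization.** For $h=\lambda g$ with $g$ a norm, we find the exact threshold for convergence. Noise filling a dual ball of radius $r\le\lambda$ replaces $\lambda$ by $\lambda-r$ (Theorem 2). Under Gaussian noise, the least-squares iterates become centered at the unregularized solution, or have unbounded error if the problem is underdetermined (Theorem 3). For the lasso, the effective parameter at time $k$ is about $\lambda-\varsigma\sqrt{2\log k}$, where $\varsigma^2$ is the variance per coordinate (Theorem 4).
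- **AGD+ has no noise floor on bounded domains.** We replace the term $\sigma D$ in (2) by $(L\sigma^2D^4/k)^{1/3}$ for large $k$ and prove a matching lower bound (Theorems 5 and 6).

### 1.1 Related Work

The two updates go back to Auslender and Teboulle (2006) and Tseng (2008). Convergence under persistent noise is usually obtained by damping the steps, through a schedule (Lan, 2012; Krichene and Bartlett, 2017; Salzo, 2025) or adaptively (Joulani et al., 2020). To our knowledge, (2) is the best previous general guarantee for the undamped methods.

The ingredients of $\tilde h$ are known. An average of proximal maps is the proximal map of the proximal average, which tends to the epigraphical average as the step grows (Bauschke et al., 2008; see also Yu, 2013). In that language, $\tilde h$ is the epigraphical average of the functions $h+\langle\eta,\cdot\rangle$. The same conjugacy relates perturbation to regularization in stochastic fictitious play (Hofbauer and Sandholm, 2002) and online learning (Abernethy et al., 2014). Our contribution is to show that it governs APM, including on unbounded domains, where a long proximal step is not a best response.

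Markov-chain analyses exist for constant-step SGD (Dieuleveut et al., 2020) and for Nesterov's method with fixed momentum below one (Wu, 2026). In our limiting chain the momentum equals one, and the regularizer acts as dry friction in the sense of Adly and Attouch (2020). An opposite effect, in which noise creates a lasso penalty, occurs for quadratic parametrizations (Pillaud-Vivien et al., 2022).

Dual averaging is known to have advantages under noise, both for identifying constraints (Duchi and Ruan, 2021) and for composite least squares with a constant step (Flammarion and Bach, 2017). The exponent $1/3$ appears in Mokhtari et al. (2020), who balance stale gradients against noise through a chosen forgetting factor. We use the same balance, but only in the proof, since AGD+ has no such parameter.

Sections 2 and 3 fix the setting. Section 4 identifies the limit of APM, Section 5 treats norm regularizers, and Section 6 treats AGD+. Longer proofs are in the appendices.

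## 2. Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean. The function $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient. The function $h$ is proper, closed and convex, and $D$ is the diameter of $\operatorname{dom}h$. We write $P^\star=\inf P$, $x^\star$ for a minimizer, and
$$h^*(s)=\sup_x\{\langle s,x\rangle-h(x)\},\qquad \operatorname{prox}_{ah}(w)=\operatorname*{argmin}_v\{ah(v)+\tfrac12\|v-w\|^2\}.$$

At iteration $i$ the oracle returns $\nabla f(x_i)+\eta_i$, and $\mathcal F_i$ is generated by $\eta_1,\dots,\eta_i$. In Sections 4 and 5, the $\eta_i$ are i.i.d. copies of a vector $\eta$ with $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2=\sigma^2<\infty$. For a random vector $V$, let $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$.

## 3. APM and AGD+ with Noise-Corrupted Gradients

Both methods use weights $a_i>0$ and $A_i=a_1+\dots+a_i$, with $A_0=0$. All proximal steps are exact.

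> **Algorithm 1.** Start from $y_0=v_0=x_0\in\operatorname{dom}h$. For $i\ge1$:
>
> 1. Set $x_i=(A_{i-1}y_{i-1}+a_iv_{i-1})/A_i$.
> 2. For APM, set $v_i=\operatorname{prox}_{a_ih}\big(v_{i-1}-a_i(\nabla f(x_i)+\eta_i)\big)$.
>    For AGD+, set $v_i=\operatorname{prox}_{A_ih}\big(x_0-\sum_{j\le i}a_j(\nabla f(x_j)+\eta_j)\big)$.
> 3. Set $y_i=(A_{i-1}y_{i-1}+a_iv_i)/A_i$.

These are updates (8) and (4) of Zhou and Pan (2022). In both cases $y_k=\sum_{i\le k}a_iv_i/A_k$. We assume $a_i^2\le\tau A_i$ for a parameter $\tau>0$ and put $\rho=1-\tau L$. The *standard steps* are
$$a_i=\tau(i+1)/2,\qquad A_k=\tau k(k+3)/4.$$
The usual choice is $\tau=1/L$. Some results below need $\tau<1/L$, which is the usual method run with any strict overestimate of the smoothness constant.

We begin with the classical descent inequality.

**Lemma 1.** *For both methods,*
$$A_if(y_i)-A_{i-1}f(y_{i-1})\le a_i\big[f(x_i)+\langle\nabla f(x_i),v_i-x_i\rangle\big]+\tfrac{\tau L}2\|v_i-v_{i-1}\|^2 .$$

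**Proof.** Bound $f(y_i)$ by smoothness at $x_i$. In the quadratic term use $y_i-x_i=\frac{a_i}{A_i}(v_i-v_{i-1})$. In the linear term use $A_iy_i=A_{i-1}y_{i-1}+a_iv_i$ and $f(x_i)+\langle\nabla f(x_i),y_{i-1}-x_i\rangle\le f(y_{i-1})$. ∎

## 4. Convergence Analysis of APM

The usual analysis compares $v_i$ with a fixed point and treats $\mathbb E\langle\eta_i,v_i\rangle$ as an error. We keep this term as part of the objective and compare $v_i$ with a point that may also depend on $\eta_i$.

### 4.1 The Effective Regularizer

**Definition 1.** *Let $H(s)=\mathbb E\,h^*(s-\eta)$. The effective regularizer is $\tilde h=H^*$. The effective objective is $\tilde P=f+\tilde h$, with infimum $\tilde P^\star$.*

Since $h^*$ has an affine minorant, $H$ is well defined, convex and, by Fatou's lemma, closed. Throughout Section 4 we assume $H\not\equiv+\infty$. This holds whenever $h$ is strongly convex or $D<\infty$.

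A *policy* is a square-integrable function $V=V(\eta)$ with values in $\mathbb R^n$. Its cost is
$$J(V)=\mathbb E\big[h(V)+\langle\eta,V\rangle\big].$$

**Lemma 2.** *Every policy satisfies $J(V)\ge\tilde h(\mathbb EV)$, and $\inf_V\{f(\mathbb EV)+J(V)\}=\tilde P^\star$.*

**Proof.** The function $j(x)=\inf\{J(V):\mathbb EV=x\}$ is convex, and constant policies give $j\le h$. Maximization of a normal integrand over $L^2$ can be performed pointwise (Rockafellar and Wets, 1998, Theorem 14.60). Hence
$$j^*(s)=\sup_V\mathbb E\big[\langle s-\eta,V\rangle-h(V)\big]=H(s).$$
Since $H$ is proper, so is $j$, and $\tilde h=j^{**}$ is the closure of $j$. This gives the first claim. The second follows from the continuity of $f$. ∎

### 4.2 Generic Convergence Result

Let $S_k=\sum_{i\le k}\mathbb E\|v_i-v_{i-1}\|^2$. All iterates are square integrable, because $\nabla f$ and the proximal maps are Lipschitz.

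**Lemma 3.** *For every policy $V$ with mean $x$ and finite cost, APM satisfies*
$$\begin{aligned}&\mathbb E\Big[A_kf(y_k)+\sum_{i\le k}a_i\big(h(v_i)+\langle\eta_i,v_i\rangle\big)\Big]+\frac\rho2S_k\\&\qquad\le A_k\big[f(x)+J(V)\big]+\frac12\|x-x_0\|^2+\sqrt{kS_k\operatorname{Var}V}.\end{aligned}\tag{3}$$

**Proof.** Put $V_i=V(\eta_i)$ and $g_i=\nabla f(x_i)$. Strong convexity of the proximal subproblem gives
$$\begin{aligned}&a_i\big[\langle g_i+\eta_i,v_i\rangle+h(v_i)\big]+\tfrac12\|v_i-v_{i-1}\|^2\\&\qquad\le a_i\big[\langle g_i+\eta_i,V_i\rangle+h(V_i)\big]+\tfrac12\|V_i-v_{i-1}\|^2-\tfrac12\|V_i-v_i\|^2 .\end{aligned}$$
The last two terms equal
$$\tfrac12\|x-v_{i-1}\|^2-\tfrac12\|x-v_i\|^2+\langle V_i-x,\,v_i-v_{i-1}\rangle.$$
Because $x_i$ is $\mathcal F_{i-1}$-measurable,
$$\mathbb E\big[f(x_i)+\langle g_i,V_i-x_i\rangle\mid\mathcal F_{i-1}\big]=f(x_i)+\langle g_i,x-x_i\rangle\le f(x).$$
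Add Lemma 1, take expectations and sum over $i$. The squared distances to $x$ telescope. By Cauchy–Schwarz, the remaining inner products contribute at most $\sqrt{kS_k\operatorname{Var}V}$. ∎

Define $\bar v_i=\mathbb E[v_i\mid\mathcal F_{i-1}]$ and $\bar y_k=\sum_{i\le k}a_i\bar v_i/A_k$.

**Theorem 1.** *Suppose $\tau<1/L$ and $\tilde P$ has a minimizer. Let*
$$\Delta_k=\inf_V\Big\{f(\mathbb EV)+J(V)-\tilde P^\star+\frac{\|\mathbb EV-x_0\|^2}{2A_k}+\frac{k\operatorname{Var}V}{\rho A_k}\Big\}.$$
*Then APM satisfies*
$$\mathbb E\tilde P(\bar y_k)-\tilde P^\star\le\frac{4\Delta_k}\rho,\qquad\mathbb E\|y_k-\bar y_k\|^2\le\frac{4\tau\Delta_k}\rho .$$
*If $A_k/k\to\infty$, then $\Delta_k\to0$. If in addition $\operatorname{argmin}\tilde P$ is bounded, then $\mathbb E\operatorname{dist}(y_k,\operatorname{argmin}\tilde P)\to0$.*

**Proof.** Let $\Gamma_k=\mathbb E[f(y_k)+\tilde h(\bar y_k)]-\tilde P^\star$. Conditionally on $\mathcal F_{i-1}$, the point $v_i$ is a policy. By Lemma 2 and Jensen's inequality, the expectation in (3) is at least $A_k(\Gamma_k+\tilde P^\star)$. Young's inequality gives $\sqrt{kS_k\operatorname{Var}V}\le\frac\rho4S_k+\frac k\rho\operatorname{Var}V$, so
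$$\Gamma_k+\frac{\rho S_k}{4A_k}\le\Delta_k.\tag{4}$$

The differences $v_i-\bar v_i$ are orthogonal in $L^2$, and $\mathbb E\|v_i-\bar v_i\|^2\le\mathbb E\|v_i-v_{i-1}\|^2$. Since $a_i^2\le\tau A_k$,
$$\mathbb E\|y_k-\bar y_k\|^2\le\tau S_k/A_k.\tag{5}$$

Fix a minimizer $\tilde x$ and put $\tilde s=-\nabla f(\tilde x)\in\partial\tilde h(\tilde x)$. The functions
$$d_f(y)=f(y)-f(\tilde x)+\langle\tilde s,y-\tilde x\rangle,\qquad d_h(y)=\tilde h(y)-\tilde h(\tilde x)-\langle\tilde s,y-\tilde x\rangle$$
are nonnegative and sum to $\tilde P-\tilde P^\star$. Since $\mathbb Ey_k=\mathbb E\bar y_k$, we have $\Gamma_k=\mathbb Ed_f(y_k)+\mathbb Ed_h(\bar y_k)\ge0$.

Smoothness and $\|\nabla d_f\|^2\le2Ld_f$ give $d_f(\bar y)\le2d_f(y)+L\|y-\bar y\|^2$. Therefore
$$\mathbb E\tilde P(\bar y_k)-\tilde P^\star\le2\Gamma_k+\tau LS_k/A_k.\tag{6}$$
By (4), $\Gamma_k\le\Delta_k$ and $S_k/A_k\le4\Delta_k/\rho$. Substitution in (5) and (6) proves both bounds, because $2\rho+4\tau L\le4$.

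If $A_k/k\to\infty$, the last two terms in $\Delta_k$ vanish for each fixed $V$. Lemma 2 then gives $\Delta_k\to0$.

Finally, suppose the solution set is compact. By lower semicontinuity, $\tilde P-\tilde P^\star$ is bounded away from zero at distance $\delta>0$ from this set. Convexity gives $\operatorname{dist}(y,\operatorname{argmin}\tilde P)\le\delta+C_\delta(\tilde P(y)-\tilde P^\star)$ for all $y$. The last claim follows. ∎

**Remark 1.** The condition $A_k/k\to\infty$ says that the noiseless guarantee $O(1/A_k)$ is better than $O(1/k)$. Thus any amount of acceleration leads to the same effective objective.

### 4.3 Specific Convergence Results

**Corollary 1.** *Run APM with standard steps.*

*(a) If $D<\infty$ and $\tau\le1/L$, then*
$$\mathbb E\tilde P(\bar y_k)-\tilde P^\star\le\frac{16D^2}{\tau k},\qquad\mathbb E\|y_k-\bar y_k\|^2\le\frac{4D^2}k .$$

*(b) If $h$ is $\mu$-strongly convex and $\tau<1/L$, then $\tilde P$ has a unique minimizer $\tilde x$, and*
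$$\Delta_k\le\frac{2\|\tilde x-x_0\|^2}{\tau k^2}+\frac{4\sigma^2}{\rho\tau\mu^2k}.$$

**Proof.** (a) The functional $f(\mathbb EV)+J(V)$ is convex and lower semicontinuous on $L^2$, with bounded domain. It therefore has a minimizer $V$, and $\mathbb EV$ minimizes $\tilde P$ by Lemma 2. We have $\operatorname{Var}V\le D^2/2$ and $S_k\le kD^2$. Hence (3) gives $\Gamma_k\le(1+\sqrt2k)D^2/(2A_k)$. Now apply (5) and (6), which do not require $\rho>0$.

(b) Both $h^*$ and $H$ are $1/\mu$-smooth, so $\tilde h$ is $\mu$-strongly convex. Take $V=\nabla h^*(\tilde s-\eta)$ with $\tilde s=-\nabla f(\tilde x)$. Then $\mathbb EV=\nabla H(\tilde s)=\tilde x$ and $J(V)=\langle\tilde s,\tilde x\rangle-H(\tilde s)=\tilde h(\tilde x)$. Also $\operatorname{Var}V\le\sigma^2/\mu^2$. ∎

**Remark 2.** Let $h$ be the indicator of $[0,D]$, let $\eta=\pm\sigma$, and let $f(x)=cx$ with $0<c<\sigma$. Then $\tilde h(x)=-\sigma\min\{x,D-x\}$ on $[0,D]$. The iterates converge to $D/2$, although the solution is $0$. The limiting error $cD/2$ shows that the term $\sigma D$ in (2) is sharp for APM.

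The next result shows that a bias is the typical outcome. Its proof is in Appendix A.

**Proposition 1.** *Let $\eta\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma>0$, let $H\not\equiv+\infty$, and use standard steps with $\tau<1/L$. APM converges in probability to the minimizer of $\frac L2\|\cdot-b\|^2+h$ for every $b$ if and only if $h^*$ is a polynomial of degree at most two.*

The condition means that $h$ is a strongly convex quadratic restricted to an affine subspace.

## 5. APM for Norm-Regularized Minimization

In this section the steps are standard and $h=\lambda g$, where $\lambda>0$ and $g$ is a norm. Examples include the lasso, the group lasso and OSCAR. Let $g_*$ be the dual norm and $B$ its unit ball. Write $P_\lambda=f+\lambda g$, with minimizer $x^\star_\lambda$.

Here $H$ is the indicator of
$$K=\{s:\ g_*(s-\eta)\le\lambda\text{ almost surely}\}.$$
This set is nonempty exactly when $\lambda\ge\lambda_c$, where
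$$\lambda_c=\min_s\operatorname{ess\,sup}g_*(s-\eta)\in[0,\infty].$$

### 5.1 The Limiting Recursion

When $K$ is empty, Theorem 1 does not apply. We then study $z_i=(y_i,u_i)$, where $u_i=y_i-y_{i-1}$. For $z=(y,u)$ define
$$w(z)=u-\tau\nabla f(y+u),\qquad u^+=\operatorname{prox}_{\tau h}\big(w(z)-\tau\eta\big),\qquad T(z,\eta)=(y+u^+,u^+).\tag{7}$$

**Lemma 4.** *There are deterministic $\delta_i\to0$ such that, for $i\ge2$,*
$$\|z_i-T(z_{i-1},\eta_i)\|\le\delta_i\big(1+\|z_{i-1}\|+\|\eta_i\|\big).$$

**Proof.** Put $\theta_i=a_i/A_i$, $\beta_i=\theta_i(1-\theta_{i-1})/\theta_{i-1}$ and $\tau_i=\theta_ia_i$. Then $\theta_i\to0$, $\beta_i\to1$ and $\tau_i\to\tau$.

We have $u_i=\theta_i(v_i-y_{i-1})$ and $\theta_i(v_{i-1}-y_{i-1})=\beta_iu_{i-1}$. Homogeneity of $h$ gives
$$u_i=\operatorname{prox}_{\tau_ih}\big(\beta_iu_{i-1}+\theta_iy_{i-1}-\tau_i\nabla f(y_{i-1}+\beta_iu_{i-1})-\tau_i\eta_i\big)-\theta_iy_{i-1}.$$
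It remains to check that $\operatorname{prox}_{th}(w)$ is Lipschitz in $(t,w)$. It is nonexpansive in $w$. If $p=\operatorname{prox}_{th}(w)$, then $w=p+ts$ with $s\in\partial h(p)\subseteq\lambda B$. Thus $p=\operatorname{prox}_{t'h}(w+(t'-t)s)$, which gives the Lipschitz dependence on $t$. ∎

In (7) the regularizer shrinks the *velocity* $u$. It slows the iterates but no longer pulls their position toward the origin.

### 5.2 The Convergence Threshold

**Theorem 2.** *Let $f$ be strongly convex and $\tau<1/L$. The APM iterates $y_k$ converge in probability if and only if $\lambda\ge\lambda_c$. If the convex hull of the support of $\eta$ is $rB$ with $r\le\lambda$, then $\mathbb E\|y_k-x^\star_{\lambda-r}\|\to0$.*

**Proof.** If $\lambda\ge\lambda_c$, Theorem 1 gives convergence. Under the support condition, $\operatorname{ess\,sup}g_*(s-\eta)=g_*(s)+r$. Thus $K=(\lambda-r)B$ and $\tilde h=(\lambda-r)g$.

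Conversely, suppose $y_k\to Y$ in probability. Then $u_k\to0$, and Lemma 4 gives
$$\big\|\operatorname{prox}_{\tau h}(-\tau\nabla f(y_{k-1})-\tau\eta_k)\big\|=\tau\operatorname{dist}\big(-\nabla f(y_{k-1})-\eta_k,\ \lambda B\big)\to0$$
in probability. The function $\chi(s)=\mathbb E\min\{1,\operatorname{dist}(s-\eta,\lambda B)\}$ is bounded and continuous. Independence of $\eta_k$ and $y_{k-1}$ gives $\mathbb E\chi(-\nabla f(Y))=0$. Hence $\chi$ has a zero, and $K\ne\emptyset$. ∎

### 5.3 Noise above the Threshold

**Definition 2.** *The noise is* wide *if there are $r>\lambda$ and $c>0$ such that $\mathbb P(\eta\in E)\ge c\operatorname{vol}(E)$ for all Borel sets $E\subseteq rB$.*

Every nondegenerate Gaussian is wide for every $\lambda$.

**Theorem 3.** *Run APM with $\tau\le1/L$ and wide noise.*

*(a) Let $f$ be a strongly convex quadratic with minimizer $\hat x$. Then $y_k-\hat x$ converges in distribution. The limit is not a point mass, and for a given Hessian it depends on neither $\hat x$ nor $x_0$. If $\eta$ is symmetric, the limit is symmetric and $\mathbb Ey_k\to\hat x$.*

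*(b) Let $f$ be bounded below and invariant under translation along some line. Then $\sup_k\mathbb EP_\lambda(y_k)=\infty$.*

The proof is in Appendix B. Part (b) covers least squares and logistic regression with more features than samples. For a strongly convex quadratic and noise uniform on $rB$, Theorems 2 and 3 combine into one formula:
$$\lim_{k\to\infty}\mathbb Ey_k=x^\star_{\max\{\lambda-r,\,0\}}\qquad\text{for all }r,\lambda>0 .$$

**Remark 3.** These results delimit Proposition 3 of Zhou and Pan (2022). Its equivalence between the penalty and the constraint $g\le C_\lambda:=g(x^\star_\lambda)$ is correct, but the iterates need not satisfy that constraint.

Under the support condition of Theorem 2, its message survives. The inequality $P_{\lambda-r}(x^\star_{\lambda-r})\le P_{\lambda-r}(x^\star_\lambda)$ shows that the limit point has error at most $r(C_{\lambda-r}-C_\lambda)$.

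Under Gaussian noise, it fails in the long run. Theorem 3(a) and Jensen's inequality give
$$\liminf_k\mathbb EP_\lambda(y_k)-\min P_\lambda\ \ge\ \lambda g(\hat x)+f(\hat x)-f(0),$$
which tends to infinity with $\lambda$ when $\hat x\ne0$.

### 5.4 The Lasso at Finite Times

Small Gaussian noise removes the regularizer very slowly, so Remark 3 is compatible with robustness observed in finite experiments. The next bound identifies the time scale.

**Theorem 4.** *Let $g=\|\cdot\|_1$, $\eta\sim\mathcal N(0,\varsigma^2I)$, $\tau<1/L$ and $k\ge4$. Suppose $\lambda_k:=\lambda-\varsigma\sqrt{2\log k}\ge0$. Then, for every $x$,*
$$\mathbb EP_{\lambda_k}(y_k)-P_{\lambda_k}(x)\le2\varsigma\|x\|_1+n\tau\varsigma^2+\frac{2\|x-x_0\|^2}{\tau k^2}+\frac{9\|x\|^2}{\rho\tau}e^{-\sqrt{2\log k}}.$$

**Proof.** Let $\ell=\sqrt{2\log k}\ge3/2$, and let $Z$ be standard normal. We bound both sides of (3).

*Left side.* Write $\eta_i=\eta_i'+\eta_i''$, where $\eta_i'$ clips each coordinate to $[-\varsigma\ell,\varsigma\ell]$. Then $\lambda\|v_i\|_1+\langle\eta_i',v_i\rangle\ge\lambda_k\|v_i\|_1$.

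Given $\mathcal F_{i-1}$, the coordinate $v_{ij}$ is an $a_i$-Lipschitz function of $\eta_{ij}$, and $\eta_{ij}''$ has mean zero. Comparing $v_{ij}$ with its value at $\eta_{ij}=0$ and integrating by parts gives
$$\mathbb E[\eta_{ij}''v_{ij}]\ge-a_i\mathbb E[\eta_{ij}''\eta_{ij}]=-a_i\varsigma^2\,\mathbb P(|Z|>\ell)\ge-a_i\varsigma^2/k\ge-\tau\varsigma^2 .$$
So the expectation in (3) is at least $A_k(\mathbb EP_{\lambda_k}(y_k)-n\tau\varsigma^2)$.

*Right side.* Let $p=\mathbb P(Z>\ell-2)$. Integrating the density over $[\ell-2,\ell-1]$ gives $p\ge e^\ell/(k\sqrt{2\pi e})$. Define a policy coordinatewise by
$$V^{(j)}=\frac{x^{(j)}}p\,\mathbf 1\big\{-\operatorname{sign}(x^{(j)})\,\eta^{(j)}>\varsigma(\ell-2)\big\}.$$
Then $\mathbb EV=x$, $J(V)\le(\lambda_k+2\varsigma)\|x\|_1$ and $\operatorname{Var}V\le\|x\|^2/p$.

Finally, use $\sqrt{kS_k\operatorname{Var}V}-\frac\rho2S_k\le\frac k{2\rho}\operatorname{Var}V$ and divide by $A_k\ge\tau k^2/4$. ∎

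Suppose $\varsigma\to0$ and $k\to\infty$ with $\varsigma\sqrt{2\log k}\to r<\lambda$. Then the right side vanishes and $\lambda_k\to\lambda-r$. On this time scale, APM follows the lasso path toward weaker regularization.

## 6. Convergence of AGD+ on Bounded Domains

### 6.1 Upper Bound

Here we require only $\mathbb E[\eta_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E\|\eta_i\|^2\le\sigma^2$, so mini-batch gradients are allowed. The proof compares the lower models of AGD+ at times $m$ apart instead of at consecutive times.

**Theorem 5.** *Let $D<\infty$, and run AGD+ with standard steps and any $\tau>0$. For all integers $1\le m\le k$,*
$$\mathbb EP(y_k)-P^\star\le\frac{2mD^2}{\tau k^2}+\frac{6mLD^2}k+\frac{3\sigma D}{\sqrt m}.\tag{8}$$
*In particular, if $\tau=1/L$ and $k\ge\max\{LD/\sigma,\ \sigma^2/(LD)^2\}$, then*
$$\mathbb EP(y_k)-P^\star\le19\,(L\sigma^2D^4/k)^{1/3}.$$

**Proof.** Let $\ell_i(u)=f(x_i)+\langle\nabla f(x_i),u-x_i\rangle+h(u)-P^\star$. Lemma 1 and convexity of $h$ give
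$$A_k(P(y_k)-P^\star)\le\sum_{t\le k}a_t\ell_t(v_t)+\tfrac12\tau LkD^2.\tag{9}$$
The point $v_t$ attains
$$\phi_t=\min_u\Big\{\tfrac12\|u-x_0\|^2+\sum_{i\le t}a_i\big[\ell_i(u)+\langle\eta_i,u-x^\star\rangle\big]\Big\}.$$
Taking $u=x^\star$ shows that $\phi_t\le D^2/2$. Set $\phi_t=0$ for $t\le0$.

Let $I_t=\{i\ge1:t-m<i\le t\}$, $W_t=\sum_{i\in I_t}a_i$ and $c_t=a_t/W_t$. Then
$$\phi_t-\phi_{t-m}\ge\sum_{i\in I_t}a_i\big[\ell_i(v_t)+\langle\eta_i,v_t-x^\star\rangle\big].\tag{10}$$

For $i\in I_t$, both $x_i$ and $x_t$ are convex combinations of points of $\operatorname{dom}h$ that put weight at least $A_{i-1}/A_t$ on $y_{i-1}$. Thus $\|x_t-x_i\|\le DW_t/A_t\le Dma_t/A_t$. By convexity of $f$,
$$\ell_t(v_t)-\ell_i(v_t)\le\langle\nabla f(x_t)-\nabla f(x_i),v_t-x_i\rangle\le LD^2ma_t/A_t.$$
Multiplying (10) by $c_t$ and using $a_t^2\le\tau A_t$ yields
$$a_t\ell_t(v_t)\le c_t(\phi_t-\phi_{t-m})+\tau LmD^2+c_tD\Big\|\sum_{i\in I_t}a_i\eta_i\Big\|.\tag{11}$$

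The quantity $1/c_t=\sum_{0\le j<\min\{m,t\}}\big(1-\frac j{t+1}\big)$ is nondecreasing in $t$ and at least $\min\{m,t\}/2$. Consequently every $\phi_t$ has a nonnegative coefficient in $\sum_{t\le k}c_t(\phi_t-\phi_{t-m})$. These coefficients add up to $\sum_{t\le m}c_t\le m$, so the sum is at most $mD^2/2$.

By orthogonality, the last term of (11) has expectation at most
$$c_tD\sigma\sqrt{a_tW_t}=\sigma Da_t\sqrt{c_t}\le\sigma Da_k\sqrt{2/m}.$$
The last inequality uses that $a_t$ and $a_t/\sqrt t$ are nondecreasing.

Insert these estimates in (9) and use $ka_k\le2A_k$ to obtain (8). The final claim follows with $m=\lceil(\sigma k/(LD))^{2/3}\rceil$. ∎

**Remark 4.** If $f\ge0$, adding the constraint $g(x)\le f(0)/\lambda$ to $P_\lambda$ does not change its minimizers. AGD+ on this constrained problem converges for every $\lambda>0$ and every noise level, and the bound (8) improves as $\lambda$ grows. So the robustness anticipated by Zhou and Pan holds for dual averaging once the constraint is enforced.

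### 6.2 Lower Bound

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Let $L,D,\sigma>0$ and $k\ge C\max\{LD/\sigma,\ \sigma^2/(LD)^2\}$. There are a simplex of diameter $D$ and i.i.d. symmetric noise with $\mathbb E\|\eta\|^2\le\sigma^2$ for which AGD+, applied to $f=\frac L2\|\cdot\|^2$ on that simplex with standard steps and $\tau=1/L$, satisfies*
$$\mathbb EP(y_k)-P^\star\ge c\,(L\sigma^2D^4/k)^{1/3}.$$

The dimension and the noise law depend on $k$. The proof is in Appendix C.

### 6.3 Comparisons with Existing Works

Table 1 compares the results for undamped standard steps.

**Table 1: Long-run effect of gradient noise.**

| Method and setting | Noise term in (2) | This work |
|---|---|---|
| AGD+, bounded domain | $O(\sigma D)$ | $\Theta((L\sigma^2D^4/k)^{1/3})$ |
| APM, bounded domain | $O(\sigma D)$ | minimizes $\tilde P$ at rate $O(1/k)$ |
| APM, strongly convex $h$ | $O(k\sigma^2/L)$ | minimizes $\tilde P$ at rate $O(1/k)$ |
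| APM, norm regularizer, strongly convex $f$ | $O(k\sigma^2/L)$ | converges if and only if $\lambda\ge\lambda_c$ |
| APM, full-rank lasso, Gaussian noise | $O(k\sigma^2/L)$ | mean tends to least squares |

The rate $k^{-1/3}$ is the worst-case rate of the undamped method. Damped or adaptive steps achieve the faster rate $k^{-1/2}$.

## 7. Conclusion

The common bound (2) hides different behaviors. APM solves a modified problem whenever that problem is well posed, and noise weakens or removes a norm regularizer. AGD+ on a bounded domain still solves the original problem. Our description of APM assumes exact proximal steps and i.i.d. additive noise, and state-dependent noise remains open. The results do not cover FISTA, whose proximal step stays bounded.

## Appendix A. Omitted Proof for Section 4

**Proof of Proposition 1.** By Theorem 1, the iterates converge to $\operatorname{prox}_{\tilde h/L}(b)$. Convergence to the correct point for every $b$ therefore means that $h$ and $\tilde h$ have the same proximal map. Equivalently, they differ by a constant, and so do $H$ and $h^*$. This holds when $h^*$ is a polynomial of degree at most two.

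Conversely, suppose $H=h^*+c$. Since $H$ is finite somewhere and $\eta$ has a positive density, $h^*$ is finite almost everywhere. By convexity it is finite everywhere.

Fix $t\in\mathbb R^n$ and put $\varphi(s)=h^*(s+t)+h^*(s-t)-2h^*(s)\ge0$. Then $\varphi(s)=\mathbb E\varphi(s-\eta)$. Iteration gives $\varphi(s)=\mathbb E\varphi(s-\sqrt m\,\eta)$ for all integers $m\ge1$.

Unless $\varphi\equiv0$, it is positive, and $\log\varphi(s)+\|s\|^2/(2m\varsigma^2)$ is a log-Laplace transform, hence convex. Letting $m\to\infty$ shows that $\log\varphi$, and therefore $\varphi$, is convex. Equality in Jensen's inequality for a law of full support makes $\varphi$ affine. Being nonnegative, it is constant.

All second differences of $h^*$ are thus independent of $s$. Every mollification of $h^*$ has a constant Hessian, so their limit $h^*$ is a polynomial of degree at most two. ∎

## Appendix B. Omitted Proof for Section 5

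We use two standard facts about a Markov kernel $\mathsf P$ on a Euclidean space.

- **Harris's theorem** (Hairer and Mattingly, 2011). Suppose $U\ge0$ satisfies $\mathsf PU\le\gamma U+b$ with $\gamma<1$. Suppose also that, for some $R>2b/(1-\gamma)$, the measures $\mathsf P(z,\cdot)$ with $U(z)\le R$ dominate a common nonzero measure. Then $\mathsf P$ has a unique invariant law $\pi$. Moreover, there are $C$ and $\alpha<1$ such that $|\mathsf P^m\varphi(z)-\pi\varphi|\le C\alpha^m(1+U(z))$ whenever $|\varphi|\le1$.
- **Ergodic laws** (Hairer, 2006). If an invariant law exists, then an ergodic one exists. Distinct ergodic invariant laws are mutually singular.

**Proof of Theorem 3.** Let $\mathsf K$ be the kernel of the recursion (7), and put $T_0(z)=(y+w(z),w(z))$. The map $T$ is Lipschitz in $z$, uniformly in $\eta$. So Lemma 4 shows that, if $\sup_k\mathbb E\|z_k\|<\infty$, then
$$\mathbb E\varphi(z_{k+m})-\mathbb E(\mathsf K^m\varphi)(z_k)\to0\qquad(k\to\infty)\tag{12}$$
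for each fixed $m$ and each bounded Lipschitz $\varphi$.

*Step 1: the kernel dominates Lebesgue measure locally.* Choose $\delta>0$ so that $\tau(r-\lambda)B$ contains the Euclidean ball of radius $\delta$. Let $E$ be a Borel set within distance $\delta$ of $w(z)$, and let $F=\operatorname{prox}_{\tau h}^{-1}(E)$. Then
$$F\subseteq E+\tau\lambda B\subseteq w(z)+\tau rB.$$
The proximal map is nonexpansive, and it is onto because $h$ is finite. Hence $\operatorname{vol}F\ge\operatorname{vol}E$, and
$$\mathbb P(u^+\in E)\ge c_1\operatorname{vol}E,\qquad c_1=c\tau^{-n}.\tag{13}$$

After two steps with velocities $u',u''$, the state is $(y+u'+u'',u'')$. This is a volume-preserving affine bijection of $(u',u'')$, and $w$ is Lipschitz. Applying (13) twice gives a $\delta'>0$, independent of $z$, such that
$$\mathsf K^2(z,\cdot)\ge c_1^2\operatorname{vol}\quad\text{on the ball of radius }\delta'\text{ about }T_0^2(z).\tag{14}$$
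By continuity of $T_0$, every law of the form $\nu\mathsf K^2$ dominates a positive multiple of volume on some ball.

*Step 2: moment bounds for (a).* Let $\hat z=(\hat x,0)$. Then $T_0(z)-\hat z=M(z-\hat z)$ for a matrix $M$. Each eigenvalue $q\in[0,1)$ of $I-\tau\nabla^2f$ contributes the block
$$\begin{pmatrix}q&q\\q-1&q\end{pmatrix},$$
whose eigenvalues have modulus $\sqrt q$. So $M$ contracts by a factor $\gamma<1$ in some norm. Let $U(z)$ be the distance from $z$ to $\hat z$ in that norm.

Since $\|T(z,\eta)-T_0(z)\|=O(1+\|\eta\|)$ uniformly in $z$, we have $\mathsf KU\le\gamma U+b$ for some $b>0$. Hence $\mathsf K^NU\le\gamma U+b/(1-\gamma)$ for all $N\ge1$. Lemma 4 similarly gives
$$\|U(z_i)\|_{L^2}\le(\gamma+o(1))\|U(z_{i-1})\|_{L^2}+O(1).$$
Thus $(z_k)$ is bounded in $L^2$.

*Step 3: convergence in (a).* Fix $R>2b/(1-\gamma)^2$ and $\epsilon>0$. By (13), one step from $z$ lands within $\epsilon$ of $T_0(z)$, in the contracting norm, with probability bounded below uniformly in $z$. Starting from $U\le R$, the chain therefore satisfies
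$$U\le\gamma^{N-2}R+\epsilon/(1-\gamma)$$
after $N-2$ steps, with probability bounded below. For small $\epsilon$ and large $N$, such states satisfy $\|T_0^2(z)-\hat z\|\le\delta'/2$. By (14), the measures $\mathsf K^N(z,\cdot)$ with $U(z)\le R$ dominate a common multiple of volume near $\hat z$.

Harris's theorem now applies to $\mathsf K^N$. Let $\pi$ be its invariant law. By (12), $\limsup_k|\mathbb E\varphi(z_k)-\pi\varphi|=O(\alpha^m)$ for every $m$. Hence $z_k$ converges in distribution to $\pi$, whose $y$-marginal is not a point mass by Step 1.

In the variable $z-\hat z$, the kernel involves neither $\hat x$ nor $x_0$. If $\eta$ is symmetric, the kernel commutes with negation because $h$ is even. Uniqueness then makes $\pi$ symmetric about $\hat z$. The $L^2$ bound gives convergence of the means.

*Step 4: proof of (b).* Suppose $\sup_k\mathbb EP_\lambda(y_k)<\infty$. Since $f$ is bounded below and $g$ is a norm, $\sup_k\mathbb E\|z_k\|<\infty$. The Cesàro averages of the laws of $z_k$ have a weak limit point, which is $\mathsf K$-invariant by (12). So there is an ergodic invariant law $\pi$.

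Let $d\neq0$ be the direction along which $f$ is invariant. Translation by $(td,0)$ commutes with $\mathsf K$, so each translate of $\pi$ is also ergodic and invariant. By Step 1, $\pi$ and its translate are not mutually singular for small $t\ne0$. They must then be equal. No probability measure is invariant under a nonzero translation, which is a contradiction. ∎

## Appendix C. Omitted Proof for Section 6

**Proof of Theorem 6.** By scaling, take $L=\tau=1$ and $D=\sqrt2$. The domain is $\{x\ge0:\sum_jx_j\le1\}$, with $x_0=x^\star=0$. Put $m=\lfloor(\sigma k)^{2/3}\rfloor$. For $C$ large enough, $k\ge100$ and $1\le m\le k/4$. Set
$$n=100k^2,\qquad b=8m^2/k,\qquad p=1/(600m).$$
Let $\eta=0$ with probability $1-p$, and otherwise let $\eta$ be uniform on $\{\pm be_j:j\le n\}$. In the latter case we say that coordinate $j$ is *hit*. The variance is $pb^2\le m^3/k^2\le\sigma^2$.

Define the scores $s_t=-\sum_{i\le t}a_i(x_i+\eta_i)$. The point $v_t$ is the projection of $s_t$ onto the simplex. Thus $v_{tj}=(s_{tj}-\nu_t)_+$ with $\nu_t\ge0$, and $\nu_t>0$ only if $\sum_jv_{tj}=1$.

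A score can increase only when its coordinate is hit. Before its first hit, a coordinate is zero in all iterates and scores. Call a time $t$ *busy* if $\max_js_{tj}>1$. At busy times $\sum_jv_{tj}=1$.

*Step 1: few times are busy.* With probability at least $1-k^2/n=0.99$, no coordinate is hit twice by time $k$. On this event we claim that, for every $j$,
$$\sum_{k/4\le t\le k}v_{tj}\le66m.$$
Suppose the partial sum first reaches $m$ at time $t_0$. It is then at most $m+1$, and the only hit of $j$ has already occurred. We have $a_t\ge k/8$ for $t\ge k/4$, and $a_i/A_i\ge1/k$ for $i\le k$. Hence
$$a_ix_{ij}\ge\frac{a_i}{A_i}\sum_{t<i}a_tv_{tj}\ge\frac m8\qquad(t_0<i\le k).$$
The score never exceeds $a_kb\le8m^2$. After $64m$ more steps it is therefore nonpositive and remains so. This proves the claim.

The expected number of hits is $pk$. So the expected number of busy times in $[k/4,k]$ is at most $66mpk+0.01k=0.12k$.

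*Step 2: an isolated hit holds the iterate at a vertex.* The interval $[k/2,3k/4]$ contains at least $0.24k$ integers $t$. By Step 1, in expectation at least $0.12k$ of them have $t-1$ not busy.

Call such a $t$ *good* if $\eta_t=-be_j$ for a coordinate $j$ not hit before, and $\eta_{t+1}=\dots=\eta_{t+m-1}=0$. Given $\mathcal F_{t-1}$, this has probability at least $\frac p2(1-k/n)(1-mp)\ge p/3$. The expected number of good times is therefore at least $0.04pk$.

At a good time, $s_{tj}=a_tb\ge2m^2$. For $t<i<t+m$ we have $A_ix_{ij}\le ma_i$, so $a_ix_{ij}\le m$. Consequently
$$s_{ij}\ge2m^2-m(m-1)\ge2\qquad(t\le i<t+m),$$
while all other scores are at most $1$. Hence $v_i=e_j$ during these $m$ steps, and
$$y_{kj}\ge\frac{mk/4}{A_k}\ge\frac m{2k}.$$

Different good times involve different coordinates. Therefore
$$\mathbb Ef(y_k)\ge\frac12\cdot0.04pk\cdot\frac{m^2}{4k^2}=\frac m{120000\,k}\ge\frac{\sigma^{2/3}k^{-1/3}}{240000}.\qquad∎$$

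## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

S. Adly and H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM Journal on Optimization*, 30(3), 2020.

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3), 2006.

H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: basic theory. *SIAM Journal on Optimization*, 19(2), 2008.

M. B. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. *ICML*, 2018.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3), 2020.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49(1), 2021.

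N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate O(1/n). *COLT*, 2017.

M. Hairer. *Ergodic Properties of Markov Processes*. Lecture notes, University of Warwick, 2006.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70(6), 2002.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.

W. Krichene and P. L. Bartlett. Acceleration and averaging in stochastic mirror descent dynamics. arXiv:1707.06219, 2017.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*, 21, 2020.

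L. Pillaud-Vivien, J. Reygner, and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. arXiv:2206.09841, 2022.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

Y. Yu. Better approximation and faster algorithm using the proximal average. *NeurIPS*, 2013.

Q. Zhou and S. J. Pan. On acceleration for convex composite minimization with noise-corrupted gradients and approximate proximal mapping. *JMLR*, 23, 2022.
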